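\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\head}[1]{\vskip0.15cm\noindent\textbf{#1}\ }

\title{Decomposition Beyond $O(1/\varepsilon)$: Optimal Inexact Algorithms\\ for Large-Scale Separable Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard round bounds for decomposing a nonsmooth separable convex program are either $O(1/\varepsilon)$ or grow with the size of the problem. We prove faster rates that are independent of both the number of blocks and the number of coupling constraints. For blocks of dimension at most $n$, an inexact algorithm based on truncated Newton models has primal-dual gap $O(n/k^2)$ after $k$ rounds. The problem constant is the one in the $O(1/k)$ bound of excessive gap decomposition. A switching variant has gap $O(\sqrt n/k^{3/2})$ with the sharper constant given by the norm of the whole coupling matrix. No smoothness or strong convexity is assumed. We show that both rates are optimal in $n$ and $k$, up to logarithmic factors, among randomized methods that access the blocks by solving local convex subproblems.
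\end{abstract}

\section{Introduction}
Large problems in networks, control and resource allocation often consist of very many subsystems of moderate size. A decomposition method alternates between parallel work in the subsystems and a coordination step. Each such round requires the subsystems to synchronize, so the number of rounds is a basic measure of cost.

We study this number for the problem
\begin{equation}\label{eq:prob}
\mathrm{Opt}:=\min\Big\{\phi(x):=\sum_{i=1}^M\phi_i(x_i)\ \Big|\ x_i\in X_i\ (i=1,\dots,M),\quad Ax:=\sum_{i=1}^MA_ix_i\in C\Big\}.
\end{equation}
Here $\phi_i:\R^{n_i}\to\R$ is convex and possibly nonsmooth, $X_i$ is a convex body contained in a ball of radius $\rho_i$, and $C\subseteq\R^m$ is closed and convex. Linear coupling equations correspond to $C=\{b\}$. Throughout, $n:=\max_in_i$ is the dimension of the largest \emph{block}, $R$ is a bound on the size of the multipliers, and
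\begin{equation}\label{eq:Lambda}
\Lambda_1:=\sum_{i=1}^M\rho_i\norm{A_i},\qquad \Lambda_2:=\norm{A}D,\qquad D:=\Big(\sum_{i=1}^M\rho_i^2\Big)^{1/2}.
\end{equation}

The work closest to ours falls into four groups. The first consists of Lagrangian subgradient methods and methods with a master problem, such as Dantzig--Wolfe decomposition \cite{DW} and bundle methods \cite{LNN}. The standard dimension-free guarantee in this group is $O(1/\sqrt k)$ after $k$ rounds.

The second group uses smoothing or splitting \cite{NS08,CP,HY} and reaches $O(R\Lambda_2/k)$, also with inexact subproblems \cite{RC}. Our starting point is the paper of Tran-Dinh, Necoara and Diehl \cite{TND}, who combine Nesterov's excessive gap technique \cite{Nes05} with inexact solves. They obtain $O(1/\varepsilon)$ rounds, with a constant $\sqrt{L_{\mathrm A}D_X}$ that is at least $\Lambda_1/\sqrt2$. The order $1/k$ is optimal for methods that use $A$ only through matrix-vector products \cite{OX}. It is also optimal for distributed methods under span assumptions, when the local dimension grows with $k$ \cite{AS,Sca}.

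The third group uses barriers and Newton steps on the dual problem \cite{Zhao,NS09,TNSD}. With barrier parameter $\nu$ per block, the standard bound is $O(\sqrt{M\nu}\log(1/\varepsilon))$ rounds, which deteriorates as blocks are added. Weighted path following \cite{LS} and blockwise cutting planes \cite{Dong} also have bounds that grow with the size of the problem. The method ALADIN \cite{HFD} couples local quadratic models in a master problem and has fast local convergence under regularity assumptions.

The fourth group applies higher-order acceleration to a smoothed problem. For general Lipschitz functions of $m$ variables it gives $\widetilde O(m^{1/3}\varepsilon^{-2/3})$ parallel rounds \cite{BJLLS}. For problems with softmax-type smoothings it gives the orders $\varepsilon^{-4/5}$ \cite{Bul} and $\varepsilon^{-2/3}$ \cite{Ball}. The latter uses bounds on individual rows, as $\Lambda_1$ does.

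We determine the best rate that can be guaranteed when the block dimension is given and $M$ and $m$ are unrestricted.

\head{Contribution.} We prove three results.
\begin{enumerate}
\item An inexact decomposition algorithm has primal-dual gap $O(nR\Lambda_1/k^2)$ (Theorem~\ref{th:one}). Thus $O(\sqrt{nR\Lambda_1/\varepsilon})$ rounds suffice.
\item A switching variant has gap $O(\sqrt n\,R\Lambda_2/k^{3/2})$ for $k>n$ (Theorem~\ref{th:two}). Together with the classical bound, this gives
\[
O\Big(\min\Big\{\frac{R\Lambda_2}{\varepsilon},\ n^{1/3}\Big(\frac{R\Lambda_2}{\varepsilon}\Big)^{2/3}\Big\}\Big)
\]
rounds.
\item Both rates are optimal up to logarithmic factors once $n$ is at least logarithmic (Theorem~\ref{th:lower}). The lower bound allows randomization, unlimited central computation, and polynomially many adaptive subproblem solves per block and round.
\end{enumerate}

The main idea is the following. Classical path following controls only the sum, over the blocks, of the squared local norms of a Newton step. This is what forces steps of order $1/\sqrt{M\nu}$. However, the squared local norm in one block is essentially
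\[
(\text{change of allocation})^T(\text{change of price})/\beta,
\]
where $\beta$ is the smoothness parameter. We truncate each Newton model so that this product is bounded \emph{whatever the coordinator does}. An averaging step $\tau$ of order $\sqrt\beta$ is then safe in every block at once. Excessive gap decomposition uses $\tau$ of order $\beta$. The averaging follows \cite{Nes05,TND} and is related to the contracting Newton method \cite{DN}. Barrier smoothing comes from the third group above.

The gain is in rounds. As in \cite{DW,HFD}, the coordinator solves a convex master problem, which costs more than a matrix-vector product. Our absolute constants are large, and we make no claim about practical performance. The upper bounds hold for every $C$. The lower bound uses a polytope $C$, or equivalently linear equations and one additional block with public data.

\head{Paper outline.} Section~\ref{sec:dual} introduces the dual and master problems. Section~\ref{sec:smooth} develops the smoothing tools. Sections~\ref{sec:alg} and \ref{sec:switch} give the two algorithms, and Section~\ref{sec:lower} gives the lower bounds. Two technical proofs are placed in Appendix~\ref{sec:app}.

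\head{Notation.} The norm $\norm\cdot$ is Euclidean, $\B(r)$ is its ball of radius $r$ about the origin, and $\norm u_H:=(u^THu)^{1/2}$. The coupling space $\R^m$ carries an arbitrary norm $|\cdot|$ with dual norm $|\cdot|_*$. The operator norms $\norm A$ and $\norm{A_i}$ are taken from $\norm\cdot$ to $|\cdot|$. We write $N_K$ for the normal cone of $K$, $\sigma_C$ for the support function of $C$, and $X:=X_1\times\dots\times X_M$.

\section{Lagrangian decomposition with a master problem}\label{sec:dual}
We work under the following assumption.

\begin{assumption}\label{as:1}
Problem \eqref{eq:prob} is feasible. For each $i$, the set $X_i\subseteq\B(\rho_i)$ is compact and convex with nonempty interior, and $A_i\neq0$.
\end{assumption}

The centering and the nonempty interior can be arranged by a change of variables in each block. Define the local conjugate and the local Fenchel gap by
\[
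\phi_i^*(z):=\max_{x\in X_i}\{z^Tx-\phi_i(x)\},\qquad G_i(x,z):=\phi_i(x)+\phi_i^*(z)-z^Tx\geq0\quad(x\in X_i).
\]
The dual function, the feasibility gap and the primal-dual gap are
\[
g(y):=-\sum_{i=1}^M\phi_i^*(-A_i^Ty)-\sigma_C(y),\qquad \F(x):=\min_{c\in C}|Ax-c|,\qquad \G(x,y):=\phi(x)+R\F(x)-g(y).
\]
Our theorems hold for every $R>0$. Suppose that a Lagrange multiplier $y^*$ with $|y^*|_*\leq R/2$ exists. Then $\phi(x)\geq\mathrm{Opt}-\frac R2\F(x)$ on $X$. Hence $\G(x,y)\leq\varepsilon$ implies $|\phi(x)-\mathrm{Opt}|\leq\varepsilon$ and $\F(x)\leq2\varepsilon/R$.

In each round, block $i$ sends a proper, closed, coercive convex \emph{model} $h_i$. The coordinator solves the \emph{master problem}
\begin{equation}\label{eq:master}
\min_p\ \sum_{i=1}^Mh_i(p_i)+R\F(p).
\end{equation}
The conjugate of $R\,\mathrm{dist}(\cdot,C)$ is $\sigma_C$ restricted to $\{|y|_*\leq R\}$. Therefore a solution $p$ has a multiplier $y$ such that
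\begin{equation}\label{eq:opt}
v_i:=-A_i^Ty\in\partial h_i(p_i),\qquad y^TAp=R\F(p)+\sigma_C(y).
\end{equation}
The coordinator returns the allocation $p_i$ and the price $v_i$ to block $i$.

\section{Smoothing via barrier functions}\label{sec:smooth}
Most of the analysis concerns a single block. We omit the index $i$ in such statements.

\head{3.1. Barrier functions.}
\begin{assumption}\label{as:2}
For each block there are a convex body $U$, a matrix $P$ and a vector $c$ such that $X=PU$ and $\phi(x)=\min\{c^T\zeta:\zeta\in U,\ P\zeta=x\}$ on $X$. The body $U$ has a $\nu$-self-concordant barrier $\Phi$, where $\nu\geq1$ is common to all blocks.
\end{assumption}

\begin{remark}\label{re:nu}
Assumption~\ref{as:2} always holds with $\nu=n+1$. Take $U=\{(x,s):x\in X,\ \phi(x)\leq s\leq\bar\phi\}$ with $\bar\phi>\max_X\phi$. The entropic barrier of a convex body in $\R^N$ is $N$-self-concordant \cite{BE,Chewi}. For linear or conic blocks one can use the usual logarithmic barriers instead.
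\end{remark}

We use two standard facts \cite{NN}. Let $\Omega$ be the conjugate of $\Phi$, which is self-concordant on the whole space. Put $\zeta=\nabla\Omega(\eta)$ and $H=\nabla^2\Omega(\eta)=\nabla^2\Phi(\zeta)^{-1}$.
\begin{itemize}
\item[(B1)] We have $\norm\eta_H\leq\sqrt\nu$ and $\eta^T(\zeta'-\zeta)\leq\nu$ for all $\zeta'\in U$. If $\norm{\zeta'-\zeta}_{H^{-1}}<1$, then $\zeta'\in U$.
\item[(B2)] If $\ell:=\norm{\eta'-\eta}_H<1$, then $\nabla^2\Omega(\eta')\succeq(1-\ell)^2H$ and
\[
\norm{\nabla\Omega(\eta')-\zeta-H(\eta'-\eta)}_{H^{-1}}\leq\ell^2/(1-\ell).
\]
\end{itemize}

\head{3.2. Smoothed subproblems.} For a price $z$ and a smoothness parameter $\beta>0$, let
\begin{equation}\label{eq:sub}
\zeta(z,\beta):=\arg\min_\zeta\{c^T\zeta-z^TP\zeta+\beta\Phi(\zeta)\}=\nabla\Omega\big((P^Tz-c)/\beta\big).
\end{equation}
The response of the block and its scaled sensitivity are
\[
\mu(z,\beta):=P\zeta(z,\beta),\qquad \Sigma(z,\beta):=P\,\nabla^2\Phi(\zeta(z,\beta))^{-1}P^T.
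\]
Since $X$ has interior points, $P$ is surjective and $\Sigma\succ0$. We measure centrality by
\[
\Delta(x,z;\beta):=\norm{x-\mu(z,\beta)}_{\Sigma(z,\beta)^{-1}}.
\]

\begin{lemma}\label{le:central}
Write $\mu=\mu(z,\beta)$ and $\Sigma=\Sigma(z,\beta)$.
\begin{itemize}
\item[(a)] If $\Delta(x,z;\beta)<1$, then $x\in X$ and $G(x,z)\leq2\nu\beta$.
\item[(b)] If $\sqrt\nu\,|\beta/\beta'-1|\leq\delta<1$, then
$\displaystyle\Delta(x,z;\beta')\leq\frac{\Delta(x,z;\beta)}{1-\delta}+\frac{\delta}{(1-\delta)^2}$.
\item[(c)] If $\ell:=\norm d_\Sigma<1$, then
$\displaystyle\Delta(x,z+\beta d;\beta)\leq\frac{\norm{x-\mu-\Sigma d}_{\Sigma^{-1}}}{1-\ell}+\frac{\ell^2}{(1-\ell)^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta=(P^Tz-c)/\beta$, with $\zeta$ and $H$ as above. For (a), put $\zeta':=\zeta+HP^T\Sigma^{-1}(x-\mu)$. Then $P\zeta'=x$ and $\norm{\zeta'-\zeta}_{H^{-1}}=\Delta(x,z;\beta)<1$. By (B1), $\zeta'\in U$ and
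\[
G(x,z)\leq\beta\Big(\max_{\zeta''\in U}\eta^T\zeta''-\eta^T\zeta'\Big)\leq\beta(\nu+\sqrt\nu).
\]
For the other parts, note that $\norm{Pu}_{\Sigma^{-1}}\leq\norm u_{H^{-1}}$ for all $u$. In (b), the point $\eta'=(\beta/\beta')\eta$ satisfies $\norm{\eta'-\eta}_H\leq\delta$ by (B1). By (B2), the response moves by at most $\delta/(1-\delta)$ in the norm $\norm\cdot_{\Sigma^{-1}}$, and this norm grows by a factor of at most $1/(1-\delta)$. Part (c) follows from (B2) with $\eta'=\eta+P^Td$, for which $\norm{\eta'-\eta}_H=\ell$.
\end{proof}

\head{3.3. Inexact solutions of the subproblems.}
\begin{definition}\label{de:inexact}
A vector $\tilde\mu$ and a symmetric matrix $\widetilde\Sigma$ form a \emph{$\delta$-response} at $(z,\beta)$ if
\[
\Delta(\tilde\mu,z;\beta)\leq\delta\qquad\text{and}\qquad 0.99\,\Sigma(z,\beta)\preceq\widetilde\Sigma\preceq1.01\,\Sigma(z,\beta).
\]
\end{definition}

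\head{3.4. The excess of a block.} The methods of \cite{Nes05,TND} maintain one gap inequality for the whole problem. We keep a separate account for each block. For test points $\hat x\in X$ and $\hat z$, define
\begin{align}
\E(p,v)&:=\hat z^Tp-\phi^*(\hat z)+v^T\hat x-\phi(\hat x)-v^Tp\label{eq:E1}\\
&\;=-(p-\hat x)^T(v-\hat z)-G(\hat x,\hat z).\label{eq:E2}
\end{align}
By \eqref{eq:E1}, $\E(p,v)\leq G(p,v)$ whenever $p\in X$.

Let $a_0,\dots,a_k\geq0$ be weights with sum $S_k>0$. The \emph{excess} of block $i$ along a sequence $(p_i^t,v_i^t)_{t=0}^k$ is
\[
E_i(\hat z_i):=\max_{\hat x_i\in X_i}\frac1{S_k}\sum_{t=0}^ka_t\,\E_i(p_i^t,v_i^t).
\]

\begin{lemma}\label{le:global}
Let $p^0\in X_1\times\dots\times X_M$, $y^0=0$ and $v^0=0$. Suppose that $(p^t,y^t,v^t)$ satisfies \eqref{eq:opt} for $1\leq t\leq k$. Put $(\bar p,\bar y):=S_k^{-1}\sum_{t=0}^ka_t(p^t,y^t)$. Then, for every $\hat z$,
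\[
\sum_{i=1}^M\big[\hat z_i^T\bar p_i-\phi_i^*(\hat z_i)\big]+R\F(\bar p)-g(\bar y)\leq\sum_{i=1}^ME_i(\hat z_i)+\frac{2a_0}{S_k}R\min\{\Lambda_1,\Lambda_2\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:E1},
\[
\sum_iE_i(\hat z_i)=\sum_i\big[\hat z_i^T\bar p_i-\phi_i^*(\hat z_i)+\phi_i^*(-A_i^T\bar y)\big]+\frac1{S_k}\sum_{t=1}^ka_t(y^t)^TAp^t.
\]
By \eqref{eq:opt} and convexity, the last term is at least $R\F(\bar p)+\sigma_C(\bar y)-a_0R\F(p^0)/S_k$. Comparing $p^0$ with a feasible point gives $\F(p^0)\leq2\min\{\Lambda_1,\Lambda_2\}$.
\end{proof}

\section{Inexact decomposition algorithm with truncated Newton models}\label{sec:alg}
We first construct a scheme by which one block keeps its excess small for arbitrary decisions of the coordinator. We then run this scheme in all blocks.

\head{4.1. The parameters and the starting point.} For $t\geq0$, set
\begin{equation}\label{eq:param}
s_t:=t+300\sqrt\nu,\qquad \tau_t:=\frac3{s_t},\qquad \delta_t:=\sqrt\nu\,\tau_t\leq0.01,\qquad S_t:=s_t(s_t-1)(s_t-2).
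\end{equation}
The weights are $a_0:=S_0$ and $a_t:=S_t-S_{t-1}=\tau_tS_t$ for $t\geq1$. They increase for $t\geq1$, and
\begin{equation}\label{eq:weights}
\frac{a_0}{S_k}\leq\Big(\frac{s_0}{s_k}\Big)^3\leq\frac{9\cdot10^4\,\nu}{k^2},\qquad \frac{a_k}{S_k}\leq\frac3k,\qquad \frac{s_k}{S_k}\leq\frac1{k^2}.
\end{equation}
Each block has a \emph{price radius} $r>0$ and uses
\[
\gamma:=400\rho r,\qquad \beta_t:=\gamma\tau_t^2.
\]
It starts with $z^0=v^0=0$ and $x^0=p^0=\tilde\mu$, where $\tilde\mu$ is taken from a $\delta_0$-response at $(0,\beta_0)$.

\head{4.2. The inexact main iteration.} In round $t\geq1$, the block computes a $\delta_t$-response $(\tilde\mu,\widetilde\Sigma)$ at $(z^{t-1},\beta_t)$. It forms the quadratic function
\[
q^t(w):=\Big(x^{t-1}+\frac{\tilde\mu-x^{t-1}}{\tau_t}\Big)^Tw+\frac1{2\beta_t}\norm{w-z^{t-1}}_{\widetilde\Sigma}^2
\]
and sends the \emph{truncated Newton model}
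\begin{equation}\label{eq:model}
h^t(p):=\begin{cases}\displaystyle\max_{\norm w\leq r}\{w^Tp-q^t(w)\}&\text{if }\norm p\leq\rho,\\ +\infty&\text{otherwise.}\end{cases}
\end{equation}
This is a Huber function restricted to a ball, and is described by $O(n^2)$ numbers. Given the allocation $p^t$, let $w^t$ be the maximizer in \eqref{eq:model}. The block then performs
\begin{equation}\label{eq:scheme}
\left\{\begin{array}{l}
u^t:=\nabla q^t(w^t),\qquad \xi^t:=p^t-u^t,\\[2pt]
x^t:=(1-\tau_t)x^{t-1}+\tau_tu^t,\\[2pt]
z^t:=(1-\tau_t)z^{t-1}+\tau_tw^t.
\end{array}\right.
\end{equation}
The vector $\xi^t$ vanishes unless the price bound is active. We record $\Xi_t:=\sum_{j=1}^ta_j\norm{\xi^j}$, with $\Xi_0=0$.

The next theorem is the main step. Its proof is in Appendix~\ref{sec:app}.

\begin{theorem}\label{th:scheme}
Let $p^t\in\B(\rho)$ and $v^t\in\partial h^t(p^t)$ be arbitrary for $t\geq1$. Then the scheme \eqref{eq:scheme} maintains $\Delta(x^t,z^t;\beta_t)\leq0.1$. Moreover, for $0\leq t\leq k$ and all test points,
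\begin{equation}\label{eq:excess}
\sum_{j=0}^ta_j\,\E(p^j,v^j)\leq\frac{10^5\,\nu\rho r}{k^2}\,S_k+(\norm{\hat z}-r)\,\Xi_t.
\end{equation}
\end{theorem}

\head{4.3. The algorithm and its convergence.}
\begin{algorithm}[Inexact decomposition with truncated Newton models]\label{alg:one}\ \\
\textbf{Initialization:} Set $r_i:=R\norm{A_i}$ and $y^0:=0$. Start each block as in Section 4.1.\\
\textbf{Iteration:} For $t=1,\dots,k$:
\begin{itemize}
\item[]\textit{Step 1}: In parallel, compute $\delta_t$-responses and send the models \eqref{eq:model}.
\item[]\textit{Step 2}: Solve \eqref{eq:master} to obtain $(p^t,y^t,v^t)$.
\item[]\textit{Step 3}: In parallel, perform \eqref{eq:scheme}.
\end{itemize}
\textbf{Output:} With $(\bar p,\bar y)$ as in Lemma~\ref{le:global}, return $\bar y$ and
\[
\bar x_i\in\arg\min_{x\in X_i}\{\phi_i(x)+r_i\norm{x-\bar p_i}\},\qquad i=1,\dots,M.
\]
\end{algorithm}

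\begin{theorem}\label{th:one}
Under Assumptions~\ref{as:1} and \ref{as:2}, the output of Algorithm~\ref{alg:one} satisfies $\bar x\in X$ and
\[
\G(\bar x,\bar y)\leq3\cdot10^5\,\frac{\nu R\Lambda_1}{k^2}.
\]
One can always take $\nu=n+1$.
\end{theorem}

\begin{proof}
The optimality condition for $\bar x_i$ gives a vector $\hat z_i$ with
\[
\norm{\hat z_i}\leq r_i,\qquad G_i(\bar x_i,\hat z_i)=0,\qquad \hat z_i^T(\bar p_i-\bar x_i)=r_i\norm{\bar p_i-\bar x_i}.
\]
Consequently,
\[
\sum_i\big[\hat z_i^T\bar p_i-\phi_i^*(\hat z_i)\big]=\phi(\bar x)+R\sum_i\norm{A_i}\norm{\bar p_i-\bar x_i}\geq\phi(\bar x)+R\F(\bar x)-R\F(\bar p).
\]
By \eqref{eq:excess}, $E_i(\hat z_i)\leq10^5\nu\rho_ir_i/k^2$. Lemma~\ref{le:global} and \eqref{eq:weights} complete the proof.
\end{proof}

\section{Inexact decomposition algorithm with switching models}\label{sec:switch}
The constant $\Lambda_1$ allows every block to face its largest possible price. When the blocks act on different coupling constraints, this cannot happen simultaneously, and $\Lambda_2$ can be smaller than $\Lambda_1$ by a factor of $\sqrt M$. To obtain a bound in terms of $\Lambda_2$, we use different price radii. A block whose price bound is active too strongly switches to a proximal model.

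\head{5.1. The proximal iteration.} Fix $\alpha>0$. A block in proximal mode has a center $c^t$, which is zero in its first proximal round. It sends $h^t(p):=\frac\alpha2\norm{p-c^t}^2$, receives $(p^t,v^t)$, and computes
\begin{equation}\label{eq:prox}
b^t:=p^t+\frac{v^t}\alpha,\qquad u^t:=\arg\min_{x\in X}\Big\{\phi(x)+\frac\alpha2\norm{x-b^t}^2\Big\},\qquad c^{t+1}:=\frac{a_t}{a_{t+1}}(2u^t-b^t).
\end{equation}
This is the Peaceman--Rachford reflection \cite{LM} with Halpern anchoring \cite{Hal}. These proximal steps, like the output steps, are taken to be exact.

\begin{lemma}\label{le:prox}
Suppose that a block is in proximal mode in rounds $t_1,\dots,k$, with positive nondecreasing weights. Then
\[
\sum_{t=t_1}^ka_t\,\E(p^t,v^t)\leq\frac{a_k}{4\alpha}\big(\alpha\rho+\norm{\hat z}\big)^2.
\]
\end{lemma}

\begin{proof}
Put $\hat c:=\hat x-\hat z/\alpha$ and $\tilde c^t:=2u^t-b^t$. We have $c^t=p^t-v^t/\alpha$. The pair $(u^t,\alpha(b^t-u^t))$ has zero Fenchel gap, so $\E$ is nonpositive there. Subtracting this value from $\E(p^t,v^t)$ and using \eqref{eq:E2} with the polarization identity gives
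\[
\E(p^t,v^t)\leq\frac\alpha4\big(\norm{c^t-\hat c}^2-\norm{\tilde c^t-\hat c}^2\big).
\]
By convexity,
\[
a_{t+1}\norm{c^{t+1}-\hat c}^2\leq a_t\norm{\tilde c^t-\hat c}^2+(a_{t+1}-a_t)\norm{\hat c}^2.
\]
Since $c^{t_1}=0$, the weighted sum telescopes to at most $\frac\alpha4a_k\norm{\hat c}^2$.
\end{proof}

\head{5.2. The algorithm and its convergence.}
\begin{algorithm}[Inexact decomposition with switching models]\label{alg:two}\ \\
\textbf{Initialization:} Given $k$, set
\[
\alpha:=\frac{R\norm A}{D}\sqrt{\frac k\nu},\qquad r_i:=\alpha\rho_i,\qquad \lambda:=\frac{57}{\alpha k},\qquad y^0:=0.
\]
Start each block in Newton mode as in Section 4.1.\\
\textbf{Iteration:} For $t=1,\dots,k$:
\begin{itemize}
\item[]\textit{Step 1}: Each block sends the model of its current mode.
\item[]\textit{Step 2}: Solve \eqref{eq:master} to obtain $(p^t,y^t,v^t)$.
\item[]\textit{Step 3}: In parallel, perform \eqref{eq:scheme} or \eqref{eq:prox}, according to the mode.
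\item[]\textit{Step 4}: Each block in Newton mode with $\Xi_t>2a_k\rho_i$ switches permanently to proximal mode.
\end{itemize}
\textbf{Output:} Return $\bar y$ and $\bar x_i:=\arg\min_{x\in X_i}\{\phi_i(x)+\frac1{4\lambda}\norm{x-\bar p_i}^2\}$.
\end{algorithm}

We do not bound the number of blocks that switch. If the test price is small, the negative last term in \eqref{eq:excess} pays for the whole proximal phase. If it is large, the cost is charged to $\norm{\hat z_i}^2$.

\begin{lemma}\label{le:switch}
In Algorithm~\ref{alg:two}, every block satisfies
\[
E_i(\hat z_i)\leq10^5\,\nu\alpha\rho_i^2/k^2+\lambda\norm{\hat z_i}^2\qquad\text{for all }\hat z_i.
\]
\end{lemma}

\begin{proof}
Fix the test points and let $V:=\sum_{t=0}^ka_t\E(p^t,v^t)-10^5\nu\rho rS_k/k^2$. By \eqref{eq:weights}, it suffices to show that $V\leq19a_k\norm{\hat z}^2/\alpha$. Recall that $r=\alpha\rho$.

If the block never switches, then \eqref{eq:excess} gives
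\[
V\leq2a_k\rho\max\{\norm{\hat z}-r,0\}\leq2a_k\norm{\hat z}^2/\alpha.
\]

Suppose that it switches after round $t^*$ and that $\norm{\hat z}\leq r/2$. Apply \eqref{eq:excess} with $t=t^*$, and Lemma~\ref{le:prox} to any later rounds. Since $\Xi_{t^*}>2a_k\rho$, we obtain $V\leq-a_k\rho r+\frac9{16}a_k\rho r\leq0$.

Finally, suppose that it switches after round $t^*$ and that $\norm{\hat z}>r/2$. Apply \eqref{eq:excess} with $t=t^*-1$, where $\Xi_t\leq2a_k\rho$. In round $t=t^*$, we have $v^t-w^t\in N_{\B(\rho)}(p^t)$. Hence \eqref{eq:E2} gives
\[
\E(p^t,v^t)\leq\E(p^t,w^t)\leq2\rho(r+\norm{\hat z})\leq6\rho\norm{\hat z}.
\]
Adding the bound of Lemma~\ref{le:prox} and using $\rho<2\norm{\hat z}/\alpha$, we get
\[
V\leq8a_k\rho\norm{\hat z}+\frac{9a_k}{4\alpha}\norm{\hat z}^2\leq\frac{19a_k}\alpha\norm{\hat z}^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:two}
Under Assumptions~\ref{as:1} and \ref{as:2}, and for $k\geq\nu$, the output of Algorithm~\ref{alg:two} satisfies $\bar x\in X$ and
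\[
\G(\bar x,\bar y)\leq3\cdot10^5\,\frac{\sqrt\nu\,R\Lambda_2}{k^{3/2}}.
\]
One can always take $\nu=n+1$.
\end{theorem}

\begin{proof}
Put $\hat z:=(\bar p-\bar x)/(2\lambda)$, so that $G_i(\bar x_i,\hat z_i)=0$ for all $i$. Then
\[
\sum_i\big[\hat z_i^T\bar p_i-\phi_i^*(\hat z_i)\big]=\phi(\bar x)+2\lambda\norm{\hat z}^2.
\]
Also,
\[
R\F(\bar x)-R\F(\bar p)\leq2\lambda R\norm A\norm{\hat z}\leq\lambda\norm{\hat z}^2+\lambda R^2\norm A^2.
\]
We insert these relations and Lemma~\ref{le:switch} into Lemma~\ref{le:global}. The terms in $\norm{\hat z}^2$ cancel, leaving
\[
\G(\bar x,\bar y)\leq\frac{10^5\nu\alpha D^2}{k^2}+\frac{57R^2\norm A^2}{\alpha k}+\frac{1.8\cdot10^5\,\nu R\Lambda_2}{k^2}.
\]
The choice of $\alpha$ and the inequality $k\geq\nu$ give the result.
\end{proof}

\begin{remark}\label{re:small}
For $k\leq n$, keep all blocks in proximal mode, with $a_0=0$ and $a_t=1$ for $t\geq1$. With $\alpha_i=R\norm{A_i}/\rho_i$, Lemma~\ref{le:prox} and the proof of Theorem~\ref{th:one} give the classical bound $R\Lambda_1/k$. With $\alpha=R\norm A/D$ and $\lambda=1/(2\alpha k)$, the proof of Theorem~\ref{th:two} gives $R\Lambda_2/k$. Thus, for all $n$ and $k$, the attainable gaps are
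\begin{equation}\label{eq:rates}
O\Big(\frac{R\Lambda_1}k\min\Big\{1,\frac nk\Big\}\Big)\qquad\text{and}\qquad O\Big(\frac{R\Lambda_2}k\min\Big\{1,\sqrt{\frac nk}\Big\}\Big).
\end{equation}
\end{remark}

\section{Lower complexity bounds}\label{sec:lower}
We now show that \eqref{eq:rates} is optimal up to logarithmic factors. Hiding random directions layer by layer is a standard technique in parallel optimization \cite{Nem,BJLLS}. Here the number of layers can be much larger than the dimension of any block.

\head{6.1. The class of methods.} The data $A$, $C$, $R$ and $\rho_i$ are public. A \emph{call} to block $i$ submits any convex function $\psi:\R^{n_i}\to\R$. It returns a minimizer of $\phi_i+\psi$ over $X_i$ and the value of $\phi_i$ there.

\begin{definition}
A \emph{$(k,Q)$-method} runs for $k$ rounds and then outputs a point. In each round, every block makes at most $Q$ calls, which may depend on its own earlier answers in that round. Between rounds, all information is shared. Randomization and unlimited computation are allowed.
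\end{definition}

This class includes Lagrangian, proximal and bundle methods, with arbitrary and adaptively chosen regularizers $\psi$.

\begin{remark}[Our algorithms in this class]\label{re:sampling}
For the entropic barrier of Remark~\ref{re:nu}, $\mu$ and $\Sigma$ are the mean and covariance of $x$ under the density proportional to $e^{(z^Tx-s)/\beta}$ on $U$ \cite{BE}. Suppose that, for some $\Gamma\geq2$, a ball of radius $\rho_i/\Gamma$ in $X_i$ is known and $\phi_i$ is $\Gamma r_i$-Lipschitz on $X_i$. A call with $\psi=2\Gamma r_i\norm{\cdot-x}$ returns $x$ exactly when $x\in X_i$, so it decides membership in $U$. Log-concave sampling \cite{LV} and empirical moments then produce all required responses, with total failure probability at most $0.1$, using $Q=\mathrm{poly}(n,k,\log(M\Gamma))$ calls. Hence our algorithms can be run as $(k+1,Q)$-methods. The hard problems below satisfy these conditions with $\Gamma=O(n)$.
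\end{remark}

\head{6.2. The hard problems.} Let $c_1$ be a sufficiently large absolute constant. Put $q:=\lceil c_1\log_2(2knQ)\rceil$ and assume $n\geq2q+1$. Set
\[
T:=q(k+1),\qquad \theta:=\sqrt{\frac q{n-1}},\qquad \pi:=\min\Big\{1,\frac1{16T\theta^2}\Big\},\qquad W:=\Big\lceil\frac{8q}{(\pi\theta)^4}\Big\rceil.
\]
There are $M=2WT=O(q^6k^5n^2)$ blocks. They are indexed by a layer $l\leq T$, a side $b\in\{0,1\}$ and a position $j\leq W$. Each block has a variable $(s,w)\in\R\times\R^{n-1}$.

To each word $\omega\in\{0,1\}^q$ we assign a set $J(\omega)\subseteq\{1,\dots,W\}$ and unit vectors $\kappa_1(\omega),\dots,\kappa_W(\omega)\in\R^{n-1}$. These define two vectors $\mathsf x(\omega)$ and $\mathsf y(\omega)$ on the blocks of one layer. On the side given by the last bit of $\omega$, their components at a position $j\in J(\omega)$ are
\[
(1,\kappa_j(\omega))\qquad\text{and}\qquad(\theta^2,-\kappa_j(\omega)),
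\]
respectively. All other components are zero. The next lemma is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{le:code}
The sets and vectors can be chosen so that:
\begin{itemize}
\item[(a)] each $J(\omega)$ has between $\pi W/2$ and $3\pi W/2$ elements;
\item[(b)] $\mathsf y(\omega)^T\mathsf x(\omega')\leq2\pi^2\theta^2W$ whenever $\omega\neq\omega'$;
\item[(c)] for every $j$ and $u\in\R^{n-1}$, at most a fraction $2^{-q/4}$ of the words satisfy $u^T\kappa_j(\omega)>\theta\norm u$.
\end{itemize}
\end{lemma}

For a string $e\in\{0,1\}^T$, let $\omega_l(e):=(e_{l-q+1},\dots,e_l)$, where bits with nonpositive index are zero. The public data are $A=I$, $\rho_i=\sqrt2$ and
\[
C:=\mathrm{conv}\big\{\big(\mathsf x(\omega_1(e')),\dots,\mathsf x(\omega_T(e'))\big):e'\in\{0,1\}^T\big\}.
\]
The blocks depend on a hidden string $e$. Write $\omega_l=\omega_l(e)$, and let $\bar\omega_l$ be this word with its last bit flipped. Put $\phi_i=0$ and $K:=\{(s,w):0\leq s\leq1,\ \norm w\leq\theta s\}$, and define
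\[
X_{l,b,j}:=\begin{cases}
\mathrm{conv}\big(K\cup\{(1,\kappa_j(\omega_l))\}\big)&\text{if }b=e_l\text{ and }j\in J(\omega_l),\\
\{(s,w)\in K:\kappa_j(\bar\omega_l)^Tw\leq\theta^2s\}&\text{if }b\neq e_l\text{ and }j\in J(\bar\omega_l),\\
K&\text{otherwise.}
\end{cases}
\]
Each set contains the origin and the ball of radius $\theta^2/4$ about $(1/2,0)$. The point of $C$ indexed by $e$ is feasible. Thus Assumption~\ref{as:1} holds, $y^*=0$ is a multiplier, and $\G(x,y)\geq R\F(x)$.

\head{6.3. The lower bound.}
\begin{theorem}\label{th:lower}
There is an absolute constant $c_2>0$ with the following property. Let $k,Q\geq1$ and $n\geq2q+1$. For every $(k,Q)$-method there is a feasible problem \eqref{eq:prob} with blocks of dimension $n$, together with a valid rule for answering calls, such that with probability at least $3/4$ the output $x$ lies outside $X$ or satisfies
\[
\F(x)\geq\frac{c_2}{q^2}\,\frac{\Lambda_2}k\min\Big\{1,\sqrt{\frac nk}\Big\}.
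\]
Here the coupling norm is Euclidean. With the coupling norm $|x|=\sum_i\norm{x_i}$, the same statement holds with
\[
\F(x)\geq\frac{c_2}{q^3}\,\frac{\Lambda_1}k\min\Big\{1,\frac nk\Big\}.
\]
\end{theorem}

\begin{proof}
Draw $e$ uniformly. By averaging, it suffices to treat deterministic methods. We append a round $k+1$ in which block $i$ is called with $\psi=\norm{\cdot-x_i}$. If $x\in X$, this call returns $x_i$.

\emph{The answers.} For every $\psi$, fix a minimizer $(s,w)$ over $K$, which we call the default answer. Also fix a subgradient $(\xi_0,\xi)$ of $\psi$ at that point which certifies its optimality over $K$. Block $i$ returns the default answer whenever it minimizes $\psi$ over $X_i$. Otherwise it returns a minimizer determined by $\psi$ and $X_i$.

A call to block $(l,b,j)$ is \emph{quiet} if
\begin{equation}\label{eq:quiet}
-\xi^T\kappa_j(\omega_l)\leq\theta\norm\xi,\qquad w^T\kappa_j(\bar\omega_l)\leq\theta\norm w,\qquad w^T\kappa_j(\omega_l)\leq\theta\norm w.
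\end{equation}
A quiet call receives the default answer. Indeed, the first inequality gives
\[
\xi_0+\xi^T\kappa_j(\omega_l)\geq\xi_0-\theta\norm\xi\geq\xi_0s+\xi^Tw,
\]
so the default answer remains optimal when $K$ is enlarged. The second gives $w^T\kappa_j(\bar\omega_l)\leq\theta^2s$, so it remains feasible when $K$ is cut.

\emph{The progress per round.} Consider a modified run in which, in round $t$, all calls to layers $l\geq tq$ receive default answers. The calls to such a layer in round $t$ depend only on $e_1,\dots,e_{(t-1)q}$. The words $\omega_l$ and $\bar\omega_l$ are each uniform and independent of these bits. By Lemma~\ref{le:code}(c), each such call fails to be quiet with probability at most $3\cdot2^{-q/4}$. For large $c_1$,
\[
3(k+1)QM\,2^{-q/4}\leq1/4.
\]
With probability at least $3/4$, all these calls are therefore quiet. On that event the actual run equals the modified run, by induction on the calls. We assume this event and $x\in X$.

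\emph{The separating vector.} Let $y$ equal $\mathsf y(\bar\omega_l)$ on each layer $l<T$, and $\mathsf y(\bar\omega_T)+\mathsf y(\omega_T)$ on layer $T$. The terms $\mathsf y(\bar\omega_l)$ have nonnegative products with $x$, by the definition of the cut sets. The appended calls to layer $T=(k+1)q$ are quiet, so the components of $x$ in that layer are default answers. By the last inequality in \eqref{eq:quiet}, the term $\mathsf y(\omega_T)$ also has a nonnegative product with $x$. Thus $y^Tx\geq0$.

Now take the point of $C$ indexed by any string $e'$. Let $l$ be the first index at which $e'$ differs from $e$, or $l=T$ if $e'=e$. Then $\omega_l(e')$ is $\bar\omega_l$ in the first case and $\omega_T$ in the second. By Lemma~\ref{le:code}(a) and $\theta^2\leq1/2$, layer $l$ contributes at most $-\pi W/4$ to the product of this point with $y$. In any other layer, at most one term of $y$ lies on the relevant side. By Lemma~\ref{le:code}(b), these layers together contribute at most $2T\pi^2\theta^2W\leq\pi W/8$. Hence
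\[
y^T(x-c)\geq\pi W/8\qquad\text{for all }c\in C.
\]

For the Euclidean norm, $\norm y^2\leq5T\pi W$ and $\Lambda_2=2\sqrt{WT}$. This gives $\F(x)\geq\Lambda_2\sqrt\pi/(36T)$. For the second norm, $|y|_*\leq\sqrt5/2$ and $\Lambda_1=2\sqrt2\,WT$. This gives $\F(x)\geq\Lambda_1\pi/(26T)$. Both claims follow from
\[
T\leq2qk,\qquad \pi\geq\frac1{64q^2}\min\Big\{1,\frac nk\Big\}.\qedhere
\]
\end{proof}

\section{Concluding remarks}
When the numbers of blocks and coupling constraints are unrestricted, the optimal rate of decomposition is governed by the block dimension. Up to logarithmic factors, the classical rate $1/k$ is optimal for the first $n$ rounds. After that, the optimal rates are $n/k^2$ for the constant $\Lambda_1$ and $\sqrt n/k^{3/2}$ for the constant $\Lambda_2$. The algorithms need only inexact barrier responses and messages of $O(n^2)$ numbers per block.

Our lower bound leaves two cases open, in which still faster rates are not excluded. One is that of blocks of sublogarithmic dimension. The other is that of pure equality coupling with no large public block.

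\appendix
\section{The details of the proofs}\label{sec:app}
\noindent\textit{A.1. The proof of Theorem~\ref{th:scheme}.}
The maximum in \eqref{eq:model} is a differentiable function of $p$, and its gradient is the unique maximizer. The optimality conditions give
\begin{equation}\label{eq:normal}
\xi^t\in N_{\B(r)}(w^t),\qquad v^t-w^t\in N_{\B(\rho)}(p^t).
\end{equation}
Also $z^t\in\B(r)$ for all $t$, by convexity. In round $t$, write
\[
\mu:=\mu(z^{t-1},\beta_t),\qquad \Sigma:=\Sigma(z^{t-1},\beta_t),\qquad d:=\frac{z^t-z^{t-1}}{\beta_t},\qquad \ell_t:=\norm d_\Sigma,
\]
and put $\ell_0:=0$. From the definition of $q^t$ and \eqref{eq:scheme},
\begin{equation}\label{eq:newton}
x^t=\tilde\mu+\widetilde\Sigma d.
\end{equation}

\emph{Centrality.} We prove by induction that
\begin{equation}\label{eq:ind}
\ell_t\leq0.2\qquad\text{and}\qquad\Delta(x^t,z^t;\beta_t)\leq1.25\,\delta_t+0.325\,\ell_t.
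\end{equation}
The last bound is less than $0.1$. The statement is clear for $t=0$, so assume it for $t-1$. Lemma~\ref{le:central}(a) gives $x^{t-1}\in X$.

Since $s_t\geq301$, we have $\delta_{t-1}\leq1.01\,\delta_t$ and
\[
0\leq\frac{\beta_{t-1}}{\beta_t}-1=\frac{2s_t-1}{(s_t-1)^2}\leq\tau_t.
\]
Lemma~\ref{le:central}(b) therefore applies with $\delta=\delta_t$. Together with Definition~\ref{de:inexact}, it yields
\begin{equation}\label{eq:offset}
\norm{x^{t-1}-\tilde\mu}_{\Sigma^{-1}}\leq\frac{1.25\,\delta_{t-1}+0.325\,\ell_{t-1}}{0.99}+\frac{\delta_t}{0.99^2}+\delta_t\leq\frac{\ell_{t-1}}3+4\delta_t<0.11.
\end{equation}

Define $\chi_t:=(u^t-x^{t-1})^T(w^t-z^{t-1})$. Because $\beta_t=\gamma\tau_t^2$, we have $\chi_t=\gamma(x^t-x^{t-1})^Td$. By \eqref{eq:newton} and \eqref{eq:offset},
\begin{equation}\label{eq:chi}
\chi_t/\gamma\geq0.99\,\ell_t^2-\big(\ell_{t-1}/3+4\delta_t\big)\ell_t.
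\end{equation}
On the other hand, \eqref{eq:normal} gives $(\xi^t)^T(w^t-z^{t-1})\geq0$. The two truncations thus imply
\[
\chi_t\leq(p^t-x^{t-1})^T(w^t-z^{t-1})\leq4\rho r=0.01\,\gamma.
\]
Hence $\ell_t(0.99\,\ell_t-0.11)\leq0.01$, which forces $\ell_t<0.2$. By \eqref{eq:newton} and Definition~\ref{de:inexact},
\[
\norm{x^t-\mu-\Sigma d}_{\Sigma^{-1}}\leq\delta_t+0.01\,\ell_t.
\]
Lemma~\ref{le:central}(c) now gives
\[
\Delta(x^t,z^t;\beta_t)\leq\frac{\delta_t+0.01\,\ell_t}{0.8}+\frac{0.2\,\ell_t}{0.64}=1.25\,\delta_t+0.325\,\ell_t.
\]
This proves \eqref{eq:ind}.

\emph{The excess.} The function $\E(p,v)+v^Tp$ is affine. Therefore \eqref{eq:scheme} gives the identity
\[
S_j\E(x^j,z^j)=S_{j-1}\E(x^{j-1},z^{j-1})+a_j\E(u^j,w^j)+m_j\chi_j,
\]
where
\[
m_j:=a_j(1-\tau_j)=3(s_j-1)(s_j-2)(s_j-3)/s_j.
\]
These coefficients satisfy $m_{j+1}\leq1.01\,m_j$ and $m_j\delta_j^2\leq27\nu$. Applying $\ell_j\ell_{j-1}/3\leq(\ell_j^2+\ell_{j-1}^2)/6$ and $4\delta_j\ell_j\leq\ell_j^2/2+8\delta_j^2$ to \eqref{eq:chi}, we get
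\[
\chi_j/\gamma\geq0.3\,\ell_j^2-\ell_{j-1}^2/6-8\delta_j^2.
\]
After multiplication by $m_j$ and summation, the terms in $\ell_j^2$ have a nonnegative total. Thus $\sum_{j=1}^tm_j\chi_j\geq-216\,\nu\gamma t$. By Lemma~\ref{le:central}(a),
\[
S_t\E(x^t,z^t)\leq S_tG(x^t,z^t)\leq2\nu\beta_tS_t\leq18\,\nu\gamma s_t.
\]
Summing the identity and using \eqref{eq:weights}, we obtain
\[
a_0\E(p^0,v^0)+\sum_{j=1}^ta_j\E(u^j,w^j)\leq234\,\nu\gamma s_k\leq10^5\,\nu\rho rS_k/k^2.
\]
Finally, \eqref{eq:normal} gives $(v^j-w^j)^T(\hat x-p^j)\leq0$ and $(\xi^j)^Tw^j=r\norm{\xi^j}$. Consequently,
\[
\E(p^j,v^j)\leq\E(p^j,w^j)=\E(u^j,w^j)+(\xi^j)^T(\hat z-w^j)\leq\E(u^j,w^j)+(\norm{\hat z}-r)\norm{\xi^j}.
\]
This proves \eqref{eq:excess}.\hfill$\square$

\vskip0.3cm
\noindent\textit{A.2. The proof of Lemma~\ref{le:code}.}
Include each $j$ in each $J(\omega)$ with probability $\pi$. Draw each $\kappa_j(\omega)$ uniformly from $\{\pm1\}^{n-1}/\sqrt{n-1}$. All choices are independent.

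By Hoeffding's inequality, (a) fails for a given word with probability at most $2e^{-\pi^2W/2}\leq2e^{-4q}$.

The product in (b) is zero if the last bits of the two words differ. Otherwise it is a sum of $W$ independent variables in $[-1,3/2]$, each with mean $\pi^2\theta^2$. So (b) fails for a given pair with probability at most $e^{-W\pi^4\theta^4/4}\leq e^{-2q}$.

For (c), each halfspace $\{\kappa:u^T\kappa>\theta\norm u\}$ has probability at most
\[
e^{-(n-1)\theta^2/2}=e^{-q/2}\leq\tfrac12\,2^{-q/4}.
\]
We use the Vapnik--Chervonenkis inequality \cite[Chapters 12--13]{DGL}. For $N$ independent samples in $\R^{n-1}$, the probability that the empirical measure of some halfspace differs from its true measure by more than $\epsilon$ is at most $8(N+1)^ne^{-N\epsilon^2/32}$. We apply this for each $j$, with $N=2^q$ and $\epsilon=\frac12\,2^{-q/4}$.

The total failure probability is at most
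\[
2^{q+1}e^{-4q}+4^qe^{-2q}+8W(2^q+1)^n\exp(-2^{q/2}/128).
\]
Since $W=O(q^5k^4n^2)$ and $2^q\geq(2knQ)^{c_1}$, this is less than one when $c_1$ is large.\hfill$\square$

\end{document}
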